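# Adaptive Trimming: A Sharp Termination Threshold, PSPACE-Completeness, and a Near-Linear Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Trimming (ADAPT) rejects outliers by alternating a least-squares fit with a threshold test. The threshold is a fraction $\gamma$ of the largest inlier residual, and rejected measurements may return. The algorithm was published with $\gamma=0.99$ and with the claim that it stops after linearly many iterations. We show that this claim is false and ask for which $\gamma$ the algorithm must stop. We answer exactly for position estimation on graphs whose cycles have at most $L$ edges: the critical value is $1/L$.

First, ADAPT stops after linearly many iterations if $\gamma<1/L$, and after at most quadratically many if $\gamma=1/L$. Second, for every rational $\gamma\in(1/L,1)$ it can run forever, and deciding whether it stops is PSPACE-complete. This holds in the plane, with unit weights and measurements of logarithmic bit length, and it survives inverse-polynomial noise. Third, forbidding the threshold to rise gives near-linear termination on every graph, for every $\gamma$.

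## I. Introduction

Perception systems estimate poses and landmarks from measurements that include gross errors. Choosing the best measurements to discard is hard, even approximately [1]–[3]. Practical methods therefore call a least-squares solver repeatedly and use the residuals to decide what to keep.

ADAPT, as given by Antonante, Tzoumas, Yang, and Carlone [1, Algorithm 1], is one of the simplest such methods. Let $\mathcal M$ be a set of $m$ measurements with residuals $r_e(x)$, and fix a *discount* $\gamma\in(0,1)$. Starting from $\mathcal I_0=\mathcal M$, it computes

$$x_t\in\arg\min_x\sum_{e\in\mathcal I_t}r_e^2(x),\qquad R_t=\max_{e\in\mathcal I_t}r_e(x_t),\tag{1}$$

$$\varepsilon_t=\gamma R_t,\qquad \mathcal I_{t+1}=\{e\in\mathcal M: r_e(x_t)\le\varepsilon_t\}.\tag{2}$$

The test in (2) ranges over all measurements, so earlier rejections can be undone. The "Linear Runtime" remark in [1] states that $|\mathcal I_t|$ nevertheless decreases at every iteration. However, while at least one measurement leaves, several may return. Refitting can also increase the largest residual, and with it the threshold. This raises the question studied here: *for which discounts does ADAPT terminate?*

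**Contributions.** We consider estimating positions from relative measurements on a graph, which is the translational part of pose graph optimization. The answer is governed by the bound $L$ on the length of a cycle.

**1. Termination for $\gamma\le1/L$.** Section III proves an $O(m)$ iteration bound for fixed $\gamma<1/L$, and an $O(m^2)$ bound at equality. Neither depends on the dimension or on the size of the outliers.

**2. Hardness for $\gamma>1/L$.** Section IV shows that ADAPT can then simulate any polynomial-space computation. For $\gamma>1/2$, the hard instances consist of independent planar averaging problems that interact only through the shared threshold.

**3. A Clamped Algorithm.** Section V changes one line of ADAPT and obtains $O(m\log^2 n)$ iterations on every $n$-node graph, for every fixed $\gamma$. When estimating a single point, the new rule tolerates any outlier fraction below $\gamma/2$.

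**Novelty with respect to Previous Work.** The hardness results in [1]–[3] concern the optimization problems, whereas ours concerns the algorithm. The closest results we know are the exponential lower bounds for $k$-means and ICP [11], [12] and the PSPACE-completeness of predicting $k$-means [13]. Those methods decrease a cost, always stop, and have polynomial smoothed complexity [12], [14]. Above the critical discount, ADAPT has none of these properties. Proofs are in the appendices.

## II. Adaptive Trimming on Measurement Graphs

An *instance* is a connected multigraph without self-loops and with edge set $\mathcal M$. Each node $v$ has an unknown position $x^v\in\mathbb R^d$, and one node, the *root*, is fixed at $0$. An edge $e=(u,v)$ carries a measurement $y_e$ and has residual

$$r_e(x)=\|x^v-x^u-y_e\|_2 .$$

The instance is *$L$-cyclic*, for $L\ge2$, if no simple cycle has more than $L$ edges. Two parallel edges form a cycle of length two. Thus estimating one point from repeated measurements is 2-cyclic, and every $n$-node instance is $n$-cyclic.

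We use the stopping test of [1], with tolerances $\tau,\theta>0$. ADAPT stops once both of the following have held for three consecutive iterations:

- the vector of inlier residuals has norm ($\ell_2$ or $\ell_\infty$) below $\tau$;
- the sum of squared inlier residuals has changed by less than $\theta$.

We also count an empty inlier set as a stop. We omit the iteration cap of [1], since we are asking whether it is needed.

**Problem 1 (Termination of ADAPT).** Given a rational instance and rational tolerances, decide whether ADAPT stops.

To make Problem 1 well defined, take the minimum-norm minimizer in (1). Our iteration bounds and reductions hold for any choice of minimizer.

**Example 1 (Eleven Measurements).** Let $\gamma=0.99$ and $d=1$, with nodes $0,1,2$. Each of the links $(0,1)$ and $(1,2)$ carries the five measurements $0,0,0,10,10$. One loop closure $(0,2)$ measures $13$. By symmetry, the iterates have the form $(0,c,2c)$.

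| $t$ | $\mathcal I_t$ | $c$ | Residuals of $0$, $10$, $13$ | $\varepsilon_t$ |
|---|---|---|---|---|
| 0 | all | $33/7$ | $33/7,\ 37/7,\ 25/7$ | $5.23\ldots$ |
| 1 | zeros and loop closure | $2.6$ | $2.6,\ 7.4,\ 7.8$ | $7.722$ |
| 2 | zeros and tens | $4$ | $4,\ 6,\ 5$ | $5.94$ |

Hence $\mathcal I_3=\mathcal I_1$, and ADAPT never stops if $\tau\le6$. The minimally tuned variant ADAPT-MinT [1] has the same iterates. Its cluster separation alternates between $4.88$ and $1.8$, so it does not stop either.

## III. Termination up to the Critical Discount

**Theorem 2 (Termination).** Let $\gamma\le1/L$. On every $L$-cyclic instance, in any dimension, ADAPT stops within $8Jm\log_2L+3$ iterations, where

$$J=\left\lceil\frac1{\log_2(1/(\gamma L))}\right\rceil\ \text{ if }\gamma<1/L,\qquad J=m\ \text{ if }\gamma=1/L .$$

The proof has two steps. Refitting amplifies the largest residual by a factor less than $L$, so the threshold contracts. The inconsistencies of the cycles occupy only $O(m\log L)$ binary orders of magnitude, and ADAPT skips the gaps between them.

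## IV. Hardness above the Critical Discount

Theorem 2 cannot be extended to any larger discount.

**Theorem 3 (PSPACE-Completeness).** Fix $L\ge2$ and a rational $\gamma\in(1/L,1)$. Problem 1 is PSPACE-complete on $L$-cyclic instances, even with $d=2$ and $\tau=\theta=1/2$. Moreover:

- the hard instances have bounded measurements with $O(\log m)$ bits each;
- their answer is unchanged if every measurement is moved arbitrarily by at most $m^{-2}$;
- on some of them ADAPT never stops, and on others it stops only after $2^{m^{\Omega(1)}}$ iterations.

The reduction has two parts. A *clock* uses the amplification by $L$ to make the threshold rise and fall periodically. A set of *memory nodes*, each attached only to the root, stores data in small displacements. Once per period, one memory node attains the largest residual. The threshold then carries the identity of that node to all the others.

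The published discount $0.99$ exceeds the critical value for every $L$, which has the following consequences.

**Proposition 4 (Point Estimation and Pose Graphs).** Let $\gamma\in(1/2,1)$ be rational.

1. ADAPT can run forever when estimating a single point in the plane.
2. Deciding whether ADAPT stops is PSPACE-hard for pose graph optimization in $\mathrm{SE}(2)$ or $\mathrm{SE}(3)$, with identity information matrices and a globally optimal solver.

**Remark 5 (The Instances Are Easy).** For $\gamma>1/2$, the graph in Theorem 3 is a star with parallel edges. Maximum consensus on it amounts to covering the most points by a disc, separately at each leaf. This takes polynomial time.

## V. Clamped ADAPT Algorithm

Lowering the discount is a costly way to ensure termination. Suppose we estimate one scalar, with inliers at $0$ and a fraction $\eta<1/2$ of outliers at $1$. The first iteration rejects every inlier as soon as $\eta>\gamma/(1+\gamma)$. A discount $\gamma\le1/2$ therefore tolerates at most one third of outliers.

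*Clamped ADAPT* keeps the discount, the initialization $\varepsilon_0=\gamma R_0$, and the stopping test. For $t\ge1$ it replaces the threshold update by

$$\varepsilon_t=\gamma\min\{R_t,\ \varepsilon_{t-1}\}.\tag{3}$$

**Theorem 6 (Near-Linear Runtime).** For every $\gamma\in(0,1)$, Clamped ADAPT stops on every $L$-cyclic instance within $8Jm\log_2L+3$ iterations, where $J=\lceil\log(2L)/\log(1/\gamma)\rceil$.

**Proposition 7 (Robustness).** Consider estimating a single point in $\mathbb R^d$. Suppose the true inliers lie within distance $\nu$ of their mean $\bar y$. Suppose the other measurements are arbitrary and form a fraction at most $\eta<\gamma/2$. Put $\alpha=\eta/(\gamma-\eta)<1$. Up to and including the first iteration with $\varepsilon_t<\nu/(1-\alpha)$, Clamped ADAPT keeps all true inliers in $\mathcal I_t$ and satisfies $\|x_t-\bar y\|\le\alpha\varepsilon_t$.

For $\gamma=0.99$, this covers every outlier fraction below $49.5\%$.

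## VI. Extended Literature Review

### A. Outlier Rejection in Robotics and Computer Vision

An earlier form of ADAPT appears in [2]; we analyze the form in [1]. Methods that remove measurements permanently, such as that of Sim and Hartley [6], terminate automatically. Locally optimized RANSAC [7] and graduated non-convexity [4] allow measurements to return, but follow a prescribed schedule. Peng, Kümmerle, and Vidal [5] prove convergence for reweighting methods with such schedules. Pritts and Köser [8] compare refinement strategies and scale choices experimentally. We know of no earlier analysis of the feedback in (2).

### B. Iterative Fitting in Statistics and Complexity Theory

**Statistics.** Iterative least trimmed squares [9], [10] fixes the number of inliers, so its cost cannot increase. Taking a minimum with the previous parameter, as in (3), is a standard device, used for example by Daubechies et al. [15]. The new part of Theorem 6 is a bound independent of the measurements' dynamic range.

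**Complexity Theory.** Roughgarden and Wang [13] show that predicting $k$-means is PSPACE-complete. Steering a mean with points of very different multiplicities, as our clock does, is familiar from lower bounds for that method [11]. Our upper bounds use the classical averaging formula for least squares [16] and a subset-sum argument of Goemans, reported by Radzik [17].

## VII. Conclusion

On $L$-cyclic measurement graphs, ADAPT is guaranteed to stop exactly when $\gamma\le1/L$. At that value its worst-case behavior changes from polynomial termination to arbitrary polynomial-space computation. Clamping the threshold restores a near-linear bound and still allows rejected measurements to return.

## Appendix 1. Limitations

**Scope.** We analyze the pseudo-code of [1] with an exact solver and with every measurement subject to rejection. We make no claim about particular implementations or typical data.

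**Hard Instances.** They use many parallel edges. Their size is polynomial, with a large exponent that depends on $\gamma$.

**Open Cases.** We do not know whether the quadratic bound at $\gamma=1/L$ is tight, or what the critical discount is when $d=1$. Theorems 2 and 6 do not cover unknown rotations.

## Appendix 2. Proof of Results in Sections III and V

### A. Preliminary Results

For an oriented simple cycle $C$, let $\chi_C\in\{0,\pm1\}^m$ be its signed indicator, and let $y(C)=\sum_e\chi_C(e)y_e$. Define $\Omega(\mathcal I)$ as the maximum of $\|y(C)\|$ over cycles in $\mathcal I$, or $0$ if there are none.

**Lemma 8.** Let $\mathcal I\ne\emptyset$, and let $\hat x$ be a least-squares fit on $\mathcal I$. For every $x$,

$$\max_{e\in\mathcal I}r_e(\hat x)\le(1-1/m)\,\Omega(\mathcal I),\qquad \Omega(\mathcal I)\le L\max_{e\in\mathcal I}r_e(x).$$

*Proof.* Positions cancel around a cycle, which gives the second inequality.

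For the first, we use the following fact [16]. The least-squares solution of a system with full column rank is the average of the solutions of its nonsingular square subsystems, weighted by their squared determinants.

Fix one node in each component of $\mathcal I$; this does not affect the residuals on $\mathcal I$. The nonsingular subsystems are then the maximal spanning forests, and each has determinant $\pm1$. So the signed residual of $e$ at $\hat x$ is the average of its signed residuals at the exact fits on a uniformly random such forest $T$. That residual is zero if $e\in T$. Otherwise it is $\pm y(C)$, where $C$ is the cycle in $T+e$.

A forest avoiding $e$ can be changed into one containing $e$ by a single exchange. Each resulting forest arises at most $m-1$ times. Hence $\Pr[e\in T]\ge1/m$. ∎

**Lemma 9.** Suppose cycles $C_1,\dots,C_q$ of length at most $L$ have $y(C_i)\neq0$ and $\|y(C_{i+1})\|\le\frac12\|y(C_i)\|$. Then $q<8m\log_2L$.

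*Proof.* Each $\|y(C_i)\|$ exceeds the sum of all later ones. The $2^q$ subset sums of the $y(C_i)$ are therefore distinct, and so are those of the $\chi_{C_i}$. The latter are integer vectors of $\ell_1$-norm at most $qL$. With $a=q/m$,

$$2^q\le2^m\binom{qL+m}{m}\le\big(2\mathrm e(1+aL)\big)^m .$$

If $a\ge8\log_2L$, then $L\le2^{a/8}$, and so $2^{7a/8}\le2\mathrm e(1+a)$. This is false for $a\ge8$. ∎

### B. Proof of Theorems 2 and 6

Write $\Omega_t=\Omega(\mathcal I_t)$. For ADAPT, Lemma 8 gives

$$\Omega_{t+1}\le L\varepsilon_t\le\gamma L(1-1/m)\,\Omega_t.\tag{4}$$

For Clamped ADAPT and $j\ge1$, it gives

$$\Omega_{t+j}\le L\varepsilon_{t+j-1}\le L\gamma^jR_t\le L\gamma^j\Omega_t .$$

In either theorem, therefore, $\Omega_{t+J}\le\Omega_t/2$. Apply Lemma 9 to maximizing cycles at times $0,J,2J,\dots$. By iteration $8Jm\log_2L$, either the algorithm has stopped or $\Omega_t=0$. From then on all inlier residuals vanish, and it stops within three more iterations. ∎

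### C. Proof of Proposition 7

Translate so that $\bar y=0$, and argue by induction on $t$. If $\mathcal I_t$ contains all true inliers, then $x_t=\eta_to_t$. Here $\eta_t\le\eta$ is the fraction of outliers in $\mathcal I_t$, and $o_t$ is their mean. If there are none, $x_t=0$.

Since $\|o_t-x_t\|\le R_t$, we have $\|x_t\|\le\frac\eta{1-\eta}R_t\le\alpha\gamma R_t$. For $t\ge1$, we also have $\|o_t\|\le\|x_{t-1}\|+\varepsilon_{t-1}$, so

$$\|x_t\|\le\eta(1+\alpha)\varepsilon_{t-1}=\alpha\gamma\varepsilon_{t-1}.$$

Thus $\|x_t\|\le\alpha\varepsilon_t$. Every true inlier has residual at most $\nu+\alpha\varepsilon_t$, and is kept if $\varepsilon_t\ge\nu/(1-\alpha)$. ∎

## Appendix 3. Proof of Results in Section IV

Problem 1 is in PSPACE. The state of ADAPT consists of two consecutive inlier sets and a bounded counter. Comparing squared norms, we can compute the next state in polynomial time. It suffices to simulate for as many steps as there are states.

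We now prove hardness. Implied constants depend only on $\gamma$.

### A. Broadcast Machines

A *broadcast machine* has registers $z_1,\dots,z_s\in\{0,1,2\}$, initial values $z_i^0$, and nondecreasing maps $\phi_{ij}:\{0,1,2\}\to\{0,1,2\}$. The *speaker* is the largest $j$ with $z_j=2$. In one step, every $z_i$ becomes $\phi_{ij}(z_i)$. The machine halts when there is no speaker.

**Lemma 10.** Deciding whether a broadcast machine halts is PSPACE-hard.

*Proof.* Acceptance is PSPACE-complete for a deterministic Turing machine confined to a given binary tape [18]. We may assume that the head moves at every step, that the initial state is not accepting, and that non-accepting runs are infinite.

For each control state $a$ and cell $c$, use registers $Z_{a,c}$ and $B_{a,c}$. Give all $B$ registers larger indices than all $Z$ registers. Encode a configuration with state $a$ and head position $c$ as follows:

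- $Z_{a,c}=2$, and the other $Z$ registers are $0$;
- $B_{a,c}$ is twice the bit in cell $c$, and every other $B_{a',c'}$ is the bit in cell $c'$.

The speaker is $B_{a,c}$ if the scanned bit is $1$, and $Z_{a,c}$ otherwise. It thus determines the written bit, the next state $a^+$, and the next position $c^+\ne c$.

Update all $Z$ registers and all $B_{a',c}$ by the appropriate constant maps. Update $B_{a^+,c^+}$ by $z\mapsto\min\{2z,2\}$, and leave the rest unchanged. If $a^+$ is accepting, set all registers to $0$ instead. All these maps are nondecreasing. ∎

### B. Geometry of the Clock

Put $\ell=\lfloor1/\gamma\rfloor$ and $\kappa=\gamma(\ell+1)$. Then

$$\ell+1\le L,\qquad\gamma\ell\le1<\kappa<2 .$$

Call the numbers $\gamma^{-n}$, $n\ge1$, *levels*. The number $\kappa$ is not a level. Otherwise $\ell+1$ would be a positive power of the rational $1/\gamma$. That forces $1/\gamma$ to be the integer $\ell$, and $\ell+1$ is not a power of $\ell$.

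Fix the following constants:

- a rational $h\in(1,2)$;
- a rational $\sigma_0\in(0,1)$ such that $\gamma(\ell+\sigma_0)$ lies in $(1,\sqrt2)$ and is not a level, and $\sigma_k=1$ for $k\ge1$;
- an integer $N\ge2$ with $\Lambda:=\gamma^{-N}/\kappa\ge10/(\kappa-1)$.

For a closed planar polygon $0=p_0,p_1,\dots,p_K=0$ and $0\le k<K$, define

$$d_k=\|p_{k+1}-p_k\|,\qquad q_k=p_k-\frac{\sigma_k}{\ell}(p_{k+1}-p_k),\qquad E_{k+1}=\gamma(\ell+\sigma_k)d_k .$$

The *guides* are $p_0,\dots,p_{K-1}$ and $u_\pm=(0,\pm h)$. The *levers* are $q_0,\dots,q_{K-1}$. At a point $c$, a guide $p$ has residual $\|c-p\|$, and a lever $q$ has residual $\ell\|c-q\|$. In particular, $q_k$ has residual $\sigma_kd_k$ at $p_k$ and residual $E_{k+1}/\gamma$ at $p_{k+1}$.

**Lemma 11.** There is a polygon with rational vertices and $1=d_0<d_1<\dots<d_{K-1}=\Lambda$ such that, for every $E_0\in(1,h)$ and $0\le k<K$:

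(a) At $p_k$, both $p_{k+1}$ and $q_k$ have residual below $E_k$. If $k=K-1$, so do $u_\pm$.

(b) If $k\le K-2$, then $u_\pm$ and $p_{k+2},\dots,p_{K-1}$ have residual above $E_k$ at $p_k$.

(c) Any guide or lever other than $q_k$ with residual at most $E_k$ at $p_k$ has residual below $E_{k+1}/\gamma$ at $p_{k+1}$.

(d) No lever lies at $0$, and none of $E_1,\dots,E_{K-1}$ is a level. No residual at $0$ is a level, except that of $q_{K-1}$, which is $\gamma^{-N-1}$.

*Proof.* Inscribe a convex polygon with sides $d_k=\Lambda^{k/(K-1)}$ in a circle tangent to the horizontal axis at $0$, and let $K\to\infty$. The sides stay in $[1,\Lambda]$, the ratios $d_{k+1}/d_k$ tend to $1$, and the radius tends to infinity. Within any fixed distance of a vertex, the vertices and levers therefore lie within $o(1)$ of a line, uniformly in $k$.

Measure position on this line with $p_k$ at $0$ and $p_{k+1}$ at $1$. In these units, $E_k$ is at most $\max\{h,\kappa\}<2$.

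*(a)* For large $K$ we have $d_k<E_k$. Also,

$$\|p_{K-1}-u_\pm\|\le\Lambda+2<(\kappa-o(1))\Lambda=E_{K-1}.$$

*(b)* Both polygonal arcs from $p_k$ to any of $p_{k+2},\dots,p_{K-1}$ have length at least $(2-o(1))d_k$. For $k\le1$ this uses $\Lambda\ge10$. These guides are therefore too far away.

The distance to $u_\pm$ is $h$ for $k=0$, and $\sqrt{1+h^2}+o(1)>\sqrt2$ for $k=1$. For $2\le k\le K-2$ it is at least $(2-o(1))d_k$. Indeed, the origin is that far away, and $u_\pm$ are displaced from it perpendicularly to the circle.

*(c)* A guide or lever at a position in $[-o(1),2]$ has residual at most $(\ell+o(1))d_k$ at $p_{k+1}$. This is below $(\ell+\sigma_k)d_k$. Levers of vertices ahead of $p_k$ have position at least $1-1/\ell-o(1)$, so this covers all admitted ones.

Behind $p_k$, the only vertex that can be admitted is $p_{k-1}$, for $k\ge1$. Its new residual is at most $d_{k-1}+d_k<(\ell+1)d_k$. The preceding lever has residual $E_k/\gamma$ at $p_k$, or $\gamma^{-N-1}$ if $k=0$. Neither it nor any lever behind it is admitted. Finally, $u_\pm$ are admitted only for $k=K-1$, when their new residual is $h<\Lambda$.

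*(d)* Fix a large $K$. The inequalities above have slack, so we may perturb $p_2,\dots,p_{K-2}$ to generic rational points. We may also move $p_1$ and $p_{K-1}$ slightly to rational points of the same norms.

This removes all unwanted coincidences, except possibly for the unchanged quantities $E_1,1,\sigma_0,h,\Lambda$. We choose $h$ not to be a level, and $\Lambda$ is not a level because $\kappa$ is not. The other three are not levels by construction. ∎

Note that $1<E_1<\dots<E_K=\gamma^{-N}$.

### C. The Instance

Apply Lemma 11 with $h<1/\gamma$. Given a broadcast machine with $s$ registers, put

$$Q=Cs^2,\qquad\delta=1/Q,\qquad\omega=\frac{\gamma}{10(s+1)},$$

where $C$ is a large integer constant. Choose a constant $H\ge N+3$ such that $\gamma^{-H}$ exceeds every guide and lever residual at $0$. Define $D_0,\dots,D_H$ by

$$D_N=\gamma^{-N},\qquad D_{n-1}=\gamma(D_n-\delta/4)\quad(2\le n\le H),\qquad D_0=\gamma(D_1+\delta).$$

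Then $D_n=\gamma^{-n}+O(\delta)$. Rescale $p_1$ to have norm $D_0$, and recompute the $d_k$, $q_k$, and $E_k$. They change by $O(\delta)$, so the strict inequalities of Lemma 11 persist for any fixed $E_0$.

**Clock.** Take a path of $\ell$ links starting at the root. On every link, put $Q^{2k+2}$ edges measuring $p_k$, for each $k<K$. Also put $Q^{2K+2}$ edges measuring each of $u_\pm$. For each lever, add one edge from the root to the end of the path, measuring $\ell q_k$.

If every link is estimated as $c$, these edges have the guide and lever residuals defined above. We then say that the clock is at $c$.

**Leaves.** Every other node is attached only to the root. It has $Q^2$ *ballast* edges measuring $0$. All its measurements lie on the horizontal axis, so we write them as scalars.

One leaf has, in addition, a single edge measuring $D_n-\delta/4$ for each $1\le n\le H$. We call this edge *rung $n$*.

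**Memory.** Each register $i$ has its own leaf. A positive or negative *tap* with base $E$, offset $a$, and weight $w$ is a group of $\lceil wQ/E\rceil$ edges measuring $+(E+a\delta)$ or $-(E+a\delta)$, respectively. The taps with a common base form a *layer*.

For $j\le s$ and $v\in\{1,2\}$, put

$$\beta_j=(10j-2\gamma)\omega,\qquad\zeta_{ijv}=\min\{z:\phi_{ij}(z)\ge v\},$$

with $\zeta_{ijv}=3$ if the set is empty. Leaf $i$ has the following layers.

| Layer | Base | Weight | Positive offsets | Negative offsets |
|---|---|---|---|---|
| load | $D_{N+1}$ | $1$ | $z_i^0$ taps at $-\frac12$ | $z_i^0$ taps at $1$ |
| hold | each of $D_2,\dots,D_N$ and $E_1,\dots,E_{K-1}$ | $1$ | $\frac12,\ \frac32$ | $1,\ 1$ |
| speak | $D_1$ | $\omega$ | $\frac12,\ 1+\frac i{s+1}$ | $1,\ 1$ |
| listen | $D_0$ | $1$ | $\beta_j+(\zeta_{ijv}-\frac12)\omega$, for each $j,v$ | $\beta_j+\omega$, for each $j,v$ |

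The instance is $(\ell+1)$-cyclic, its measurements are bounded, and $m=s^{O(1)}$.

We allow every measurement to be perturbed by up to $2m^{-2}\le\delta^2$. This covers both rounding to $O(\log m)$ bits and the noise in Theorem 3. Below, $\approx$ means equality up to $O(s\delta^2)$.

### D. One Iteration

The least-squares problem separates over the clock and the individual leaves.

**Clock fit.** Treat $u_\pm$ together as one class, and each other guide as its own class. Suppose the heaviest class with an admitted edge is admitted entirely. Then every link estimate is within $O(\delta^2)$ of the centroid of that class.

To see this, consider the normal equation of a link. The signed residuals of its admitted edges and of the admitted levers sum to zero. Each is $O(1)$ by Lemma 8, and the heaviest class outnumbers the rest by a factor of order at least $Q^2$.

**Leaf admission.** The bases of different layers are separated by a constant, by Lemma 11(d). Suppose the threshold is $\approx E+b\delta$ for a base $E$, and a memory leaf is at $\approx\xi\delta$, with $b,\xi=O(1)$. Then the ballast and all lower layers are admitted, and all higher layers are rejected.

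In layer $E$, a positive tap has residual $\approx E+(a-\xi)\delta$, and a negative tap has residual $\approx E+(a+\xi)\delta$. A tap is thus admitted according to the test

$$a-\xi<b\quad\text{(positive)},\qquad a+\xi<b\quad\text{(negative)}.\tag{5}$$

Every use of (5) below has margin at least $\omega/2$. For large $C$, the quantity $\omega\delta/2$ exceeds all $O(s\delta^2)$ errors.

**Leaf fit.** The measurements in a tap sum to $\pm wQ+O(1)$, and a leaf has $O(s)$ taps. The leading terms cancel in every fully admitted layer. Let $\xi'$ be the admitted positive weight minus the admitted negative weight in layer $E$. It will always lie in $[0,2]$. The new estimate is

$$\frac{\xi'Q+O(s)}{Q^2+O(sQ)}\approx\xi'\delta.\tag{6}$$

The leaf with the rungs stays at $\approx0$. Errors do not accumulate, because each fit depends only on the admitted set.

### E. Proof of Theorem 3

We follow the run, naming each iteration by the threshold it applies.

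**Start and load.** Initially all edges are admitted, and the clock and all leaves are at $\approx0$. Rung $H$ has the largest residual, so the first threshold is $\approx D_{H-1}$.

With the clock at $\approx0$, every threshold $\approx D_n$ with $n\ge1$ admits $u_\pm$, since $h<1/\gamma$. The clock therefore stays there. For $n\ge N+2$, rung $n$ has the largest admitted residual by Lemma 11(d), and the next threshold is $\approx D_{n-1}$.

At $D_{N+1}$, (5) and (6) put leaf $i$ at $\approx z_i^0\delta$. The largest residual is $\approx D_{N+1}-\delta/4$, attained by the rung or by $q_{K-1}$. The next threshold is $\approx D_N$.

We have reached the following *invariant*: the threshold is $\approx D_N$, the clock is at $\approx0$, and leaf $i$ is at $\approx z_i\delta$, where $z$ is the current state of the broadcast machine.

**Descent.** At $D_n$ with $2\le n\le N$, test (5) admits exactly $z_i$ positive taps of the hold layer and no negative ones. Leaf $i$ stays at $\approx z_i\delta$. Its admitted taps have residual at most $D_n-\delta/2+O(s\delta^2)$. So rung $n$ has the largest residual, and the next threshold is $\approx D_{n-1}$.

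**Speak.** At $D_1$, again exactly $z_i$ positive taps are admitted. They have weight $\omega$, so leaf $i$ moves to $\approx\omega z_i\delta$.

If there is a speaker $j$, its second tap now has the largest residual,

$$\approx D_1+\Big(1+\frac j{s+1}-2\omega\Big)\delta .$$

The next threshold is then $\approx D_0+\beta_j\delta$.

If there is no speaker, the largest residual belongs to rung $1$ or to a first tap. The next threshold is then $\approx D_0+b\delta$ with $-2\le b\le-\gamma/2$.

**Listen.** Suppose the speaker is $j$. Apply (5) with $b=\beta_j$ and $\xi=\omega z_i$, recalling that consecutive $\beta_j$ differ by $10\omega$.

- All taps with index below $j$ are admitted, and their weights cancel.
- All taps with index above $j$ are rejected, as are the negative taps with index $j$.
- The positive tap $(j,v)$ is admitted exactly when $z_i\ge\zeta_{ijv}$. By monotonicity, this means $\phi_{ij}(z_i)\ge v$.

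By (6), leaf $i$ moves to $\approx\phi_{ij}(z_i)\delta$.

Since $\beta_j\ge8\omega$, the guide $p_1$ is also admitted. So is $q_0$, whose residual is $\approx\sigma_0D_0$. By Lemma 11(b), the clock moves to $\approx p_1$. By Lemma 11(c), the largest clock residual is that of $q_0$. It exceeds all admitted leaf residuals, which are at most $1+O(\delta)$. The next threshold is $\approx E_1$.

**Ascent.** Suppose the clock is at $\approx p_k$ and the threshold is $\approx E_k$, with $1\le k<K$. By Lemma 11(a,b), the heaviest admitted class is $p_{k+1}$, or $u_\pm$ when $k=K-1$. The clock moves to $\approx p_{k+1}$.

The hold layer preserves the registers. All admitted leaf residuals are at most $E_k+O(\delta)<E_{k+1}/\gamma$. By Lemma 11(c), the next threshold is $\approx E_{k+1}$.

Since $p_K=0$ and $E_K=D_N$, the invariant is restored, with the machine advanced by one step. As long as there is a speaker, $R_t>1/2$ throughout, so ADAPT does not stop.

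**Halt.** Suppose there is no speaker. The threshold $D_0+b\delta$ then rejects $p_1$ and every listen tap. Only the ballast, the copies of $p_0=0$, and possibly some levers are admitted. All estimates are $\approx0$.

While a lever is admitted, the next threshold is $\approx\gamma$ times the largest admitted lever residual. This keeps the ballast and $p_0$. It rejects that lever, every lever with a larger residual, and all other guides, taps, and rungs. After at most $K$ iterations, no lever remains.

All admitted measurements now have norm at most $2m^{-2}$, so $\Omega_t=O(m^{-2})$. By (4), this remains true for three further iterations. The sums of squared residuals are then $O(m^{-3})$, and ADAPT stops.

Thus ADAPT stops if and only if the broadcast machine halts, and Lemma 10 gives hardness. A machine that loops gives an infinite run. A Turing machine that counts through all tape contents and then accepts gives a run of length $2^{m^{\Omega(1)}}$. ∎

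### F. Proof of Proposition 4

Here $\ell=1$, so levers are ordinary measurements and every edge starts at the root.

*Part 1.* Apply Lemma 11 with $1/\gamma<h<2$. Decrease $h$ slightly, if necessary, so that $h/\gamma$ is not a residual at $0$. Use only the clock, without rescaling $p_1$, and take $Q$ large.

Whenever $u_\pm$ are admitted, as they are initially, the estimate is $O(\delta^2)$ and the largest residual is at least $h-O(\delta^2)$. While they stay admitted, the threshold shrinks by a factor of at most $\gamma+O(\delta^2)$ per iteration. By the choice of $h$, it is never within $O(\delta^2)$ of $h$. Its first value below $h$ is at least $\gamma h-O(\delta^2)>1$.

This value serves as $E_0$ in Lemma 11. The estimate visits $p_1,\dots,p_{K-1}$ and then admits $u_\pm$ again. This repeats forever, with $R_t>1$.

*Part 2.* Give every edge of the rounded instance the identity as its rotation measurement, and fix the root pose at the identity. For $\mathrm{SE}(3)$, embed the plane in space.

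Translation measurements are expressed in the root frame, so the rotations of the other nodes appear only in the rotation residuals. Every node keeps an admitted edge throughout the run. Every optimal fit therefore has identity rotations, and the run coincides with the one above. ∎
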